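\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\err}{\operatorname{err}_{\rho}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Exactly Optimal Alternating Direction Methods for Nonsmooth\\ Constrained Convex Optimization with Any Number of Blocks}
\author{Claude}
\date{Autonomous unpublished manuscript}

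\begin{document}
\maketitle

\begin{abstract}
We determine the exact minimax error of deterministic alternating direction methods on nonsmooth linearly constrained convex problems, for any number of blocks and any finite prescribed order $\sigma$ of the subproblems. The error is $\rho R/\ell(\sigma)$. Here $R$ bounds the distance to a solution, $\rho$ is the weight given to the feasibility gap, and $\ell(\sigma)$ is the length of the shortest path in a simplex that touches its facets in the order $\sigma$. An explicit single-loop algorithm attains this value. For $m$ equally weighted blocks and $N$ subproblems, the cyclic order is the best one, and its error is asymptotically $\sqrt{(m^2-1)/12}\,\rho R/N$. For two blocks, our result sharpens the main theorem of Tran-Dinh and Cevher and can reduce the number of augmented Lagrangian subproblems in their guarantee by an unbounded factor.
\end{abstract}

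\section{Introduction}\label{sec:intro}
The subject of this paper is the constrained convex problem
\begin{equation}\label{eq:primal}
f^\star:=\min_{x=(x_1,\dots,x_m)}\Big\{f(x):=\sum_{i=1}^m f_i(x_i)\ \Big|\ r(x):=\sum_{i=1}^m A_ix_i-c=0\Big\},
\end{equation}
where $m\ge2$, the functions $f_i:\R^{n_i}\to\R\cup\{+\infty\}$ are proper, closed and convex, $A_i\in\R^{n\times n_i}$, and $c\in\R^n$. Neither smoothness nor strong convexity is assumed. The dual problem is
\begin{equation}\label{eq:dual}
d^\star:=\inf_{\lambda\in\R^n}\Big\{d(\lambda):=\sum_{i=1}^m f_i^*(A_i^\top\lambda)-\ip{c,\lambda}\Big\}.
\end{equation}
An alternating direction method solves a sequence of subproblems, each involving a single $f_i$.

Tran-Dinh and Cevher \cite{TC} treat the case $m=2$, written as $\min\{g(u)+h(v)\mid Au+Bv=c\}$. An iteration of their smoothing alternating minimization algorithm (SAMA) consists of a proximal step on $g$ and an augmented Lagrangian subproblem in $v$. For a center $u^c$ and a parameter $\gamma_1>0$, their main theorem gives
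\begin{equation}\label{eq:source}
\begin{aligned}
f(\bar x^k)-f^\star&\le\frac{5\gamma_1}{k+4}\Big(\frac{\norm{u^\star-u^c}^2}{2}+\frac{9D_f^2}{8\norm A^2(k+3)}\Big),\\
\norm{r(\bar x^k)}&\le\frac{36\norm A^2\norm{\lambda^\star}}{5\gamma_1(k+1)}+\frac{6\norm A}{k+1}\Big(\frac{\norm{u^\star-u^c}^2}{2}+\frac{9D_f^2}{8\norm A^2(k+7)}\Big)^{1/2},
\end{aligned}
\end{equation}
together with an $\mathcal O(1/k)$ estimate of the dual residual. The constant $D_f$ measures the size of the domains, which must be bounded.

The order of this rate is well understood. It is available without bounded domains \cite{CP,DY,LL,TFC}, and it cannot be improved \cite{LL,OX,WS}. For many blocks, the deterministic proximal complexity is known up to absolute constants \cite{WS}. The exact optimality results that we know of for ADMM concern the acceleration of a fixed-point map chosen beforehand \cite{CSYZZ,PR}. These results do not identify the best use of a given sequence of subproblems. They also cannot compare cyclic, back-and-forth and parallel sweeps, which differ only by constant factors. We settle both questions. Related work is discussed further in Section~\ref{sec:discussion}.

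\medskip\noindent\textbf{Our contributions:}
\begin{itemize}
\item[(a)] (\emph{Theory}) For every $m$ and every finite order $\sigma$ of the blocks, the minimax value of $f(x)-f^\star+\rho\norm{r(x)}$ is exactly $\rho R/\ell(\sigma)$, where $\ell(\sigma)$ is the length of a shortest billiard path in a simplex (Theorem~\ref{th:minimax}). The lower bound covers all deterministic methods that follow $\sigma$, with no linear-span assumption.
\item[(b)] (\emph{Algorithm and convergence guarantees}) We construct an algorithm that attains this value, and we bound its objective residual, feasibility gap and dual residual (Theorem~\ref{th:main}).
\item[(c)] (\emph{Choice of the order}) For equally weighted blocks, the cyclic order is optimal at every horizon. For even $m$ it beats every parallel and every back-and-forth method, asymptotically by a factor larger than $\sqrt3$. A deterministic adaptive choice of the blocks gains asymptotically less than $6\%$ (Theorem~\ref{th:orders}).
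\item[(d)] (\emph{Special case}) For two blocks we remove $D_f$ from \eqref{eq:source} and reduce its constants. In the number of $v$-subproblems we also replace $\norm A\norm{u^\star-u^c}$ by $\norm{A(u^\star-u^c)}$, while the number of proximal steps on $g$ keeps its order (Corollary~\ref{co:two}).
\end{itemize}
Three points describe the scope of these results.

(i)~(\emph{Assumptions}) Bounded domains are needed only for the dual residual. The main estimate does not need a Lagrange multiplier either.

(ii)~(\emph{Computational cost}) A step consists of one subproblem and a number of vector operations that does not depend on $m$. The subproblem can always be taken to be a proximal step.

(iii)~(\emph{Meaning of optimality}) Our lower bounds are for deterministic methods and are uniform in the dimension. Random selection of the blocks can be faster when $m$ is large \cite{WS}.

\medskip\noindent\textbf{Paper organization:}
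Section~\ref{sec:prelim} fixes the assumptions and defines $\ell(\sigma)$. Section~\ref{sec:gap} introduces a smoothed gap function, and Section~\ref{sec:alg} develops the algorithm. Section~\ref{sec:lower} gives the matching lower bound, and Section~\ref{sec:orders} compares orders. Section~\ref{sec:discussion} discusses earlier work. The proofs are collected in Section~\ref{sec:proofs}.

\medskip\noindent\textbf{Notation:}
The norm $\norm\cdot$ is Euclidean, and $\norm u_S^2:=\ip{Su,u}$ for $S\succeq0$. We write $\one$ for the all-ones vector and $\Delta:=\{p\in\R^m\mid p\ge0,\ \ip{\one,p}=1\}$ for the simplex. The proximal operator is $\prox_\varphi(q):=\argmin_u\{\varphi(u)+\frac12\norm{u-q}^2\}$.

\section{Preliminaries: Lagrangian formulation and block orders}\label{sec:prelim}

\subsection{The Lagrange function}
Let $\Lc(x,\lambda):=f(x)-\ip{\lambda,r(x)}$, so that $d(\lambda)=\sup_x\{-\Lc(x,\lambda)\}$. A \emph{multiplier} is a vector $\lambda^\star$ with $d(\lambda^\star)=-f^\star$. One exists under Slater's condition. In that case $d^\star=-f^\star$ and
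\begin{equation}\label{eq:lowerobj}
f(x)-f^\star\ge-\norm{\lambda^\star}\norm{r(x)}\qquad\text{for all }x.
\end{equation}
For $\rho\ge0$ we measure the error of a point by
\[
\err(x):=f(x)-f^\star+\rho\norm{r(x)}.
\]
If $\rho\ge2\norm{\lambda^\star}$, then \eqref{eq:lowerobj} shows that $\err(x)$ bounds both $|f(x)-f^\star|$ and $\frac\rho2\norm{r(x)}$.

\subsection{Basic assumptions}
We fix a splitting $c=\sum_ic_i$, centers $x_i^c\in\R^{n_i}$, matrices $S_i\succeq0$, and numbers $a_i>0$ with $\sum_ia_i=1$. The vector $c_i$ is an initial guess for $A_ix_i^\star$, and $a_i$ sets the scale of block $i$. The choice $S_i=0$ leads to an ADMM-type subproblem. The choice $S_i=\norm{A_i}^2I-A_i^\top A_i$ leads to a proximal step.

\begin{assumption}\label{as:1}
Problem \eqref{eq:primal} has a solution $x^\star$. For all $i$, $q$, $y$ and $\eta>0$, the function $f_i(u)+\frac\eta2(\norm{A_iu-q}^2+\norm{u-y}_{S_i}^2)$ has a minimizer.
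\end{assumption}
The second condition holds for block $i$ if $\dom f_i$ is bounded or $A_i^\top A_i+S_i\succ0$.

\subsection{Orders and their length}
An \emph{order} is a sequence $\sigma=(i_1,\dots,i_N)$ in $\{1,\dots,m\}$ that contains every block. Step $t$ solves a subproblem for block $i_t$.

\begin{definition}\label{de:length}
A \emph{$\sigma$-path} is a sequence $p^1,\dots,p^N\in\Delta$ with $p^t_{i_t}=0$ for all $t$. With $|v|_a:=(\sum_iv_i^2/a_i)^{1/2}$, the \emph{length} of $\sigma$ is
\begin{equation}\label{eq:length}
\ell(\sigma)=\ell_a(\sigma):=\min\Big\{\sum_{t=1}^{N-1}|p^{t+1}-p^t|_a\ \Big|\ (p^t)\text{ is a $\sigma$-path}\Big\}.
\end{equation}
\end{definition}
Each block thus owns a facet of $\Delta$, and the path must touch the facets in the given order. Away from faces of lower dimension, a shortest path reflects like a billiard ball. No point of $\Delta$ lies on all facets, so $\ell(\sigma)>0$.

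\section{Smoothing the primal-dual gap function}\label{sec:gap}
Given numbers $\theta_i>0$, which are specified in \eqref{eq:params}, define
\begin{equation}\label{eq:b}
b(x):=\sum_{i=1}^m\Big(\frac{\norm{A_ix_i-c_i}^2}{a_i}+\theta_i\norm{x_i-x_i^c}_{S_i}^2\Big).
\end{equation}
As in \cite{TC}, we add a quadratic penalty to the primal function and smooth the dual function. For $\gamma,T>0$ let
\[
d_T(\lambda):=\sup_x\Big\{-\Lc(x,\lambda)-\frac{\gamma}{2T}b(x)\Big\},\qquad
G_T(x,\lambda):=f(x)+\frac{\gamma T}2\norm{r(x)}^2+d_T(\lambda).
\]
A nonpositive smoothed gap controls all three residuals. The proof is in Section~\ref{pf:bounds}.

\begin{lemma}\label{le:bounds}
Suppose that $G_T(\bar x,\bar\lambda)\le0$. Let $R\ge b(x^\star)^{1/2}$ and $D^2:=\sup_{x\in\dom f}b(x)\in[0,+\infty]$. Then
\begin{equation}\label{eq:bounds}
\left\{\begin{aligned}
f(\bar x)-f^\star+\rho\norm{r(\bar x)}&\le\frac{\gamma R^2+\rho^2/\gamma}{2T}\qquad\text{for every }\rho\ge0,\\
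\norm{r(\bar x)}&\le\frac{R+2\norm{\lambda^\star}/\gamma}{T},\\
d(\bar\lambda)-d^\star&\le\frac{\gamma D^2+\norm{\lambda^\star}^2/\gamma}{2T},
\end{aligned}\right.
\end{equation}
where the last two estimates hold for any multiplier $\lambda^\star$.
\end{lemma}
Our task is therefore to reach $G_T\le0$ with $T$ as large as possible.

\section{The billiard alternating direction method (BADM)}\label{sec:alg}
All parameters of the method are computed from $\gamma$ and from its averaging weights $w_t\ge0$. Let
\[
F_i(t):=\sum_{l\le t,\ i_l=i}w_l,\qquad \delta_i(t):=F_i(t)-\sum_ja_jF_j(t),\qquad V_t:=\sum_ia_i\delta_i(t)^2 .
\]
Here $F_i(t)$ is the weight that block $i$ has received up to step $t$, and $V_t$ is the variance of these numbers. We call the weights \emph{admissible} if $V_t\le1$ for all $t$. We call them \emph{balanced with total $T$} if $F(N)=T\one$.

\subsection{Main steps}
Take admissible weights and put $\kappa_t:=\sqrt{1-V_t}$, so that $\kappa_0=1$. Steps with $w_t=0$ are skipped. For the other steps, with $i=i_t$, set
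\begin{equation}\label{eq:params}
K_t:=\kappa_{t-1}+\kappa_t,\qquad H_t:=\frac{a_i(1-a_i)w_t^2+K_t^2}{2},\qquad \eta_t:=\frac{\gamma w_t}{H_t},\qquad\text{and require}\quad \theta_i\ge\frac{w_t^2}{2H_t}.
\end{equation}
The choice $\theta_i=1/(a_i(1-a_i))$ always meets this requirement.

The method stores vectors $\Lambda_1,\dots,\Lambda_m,\bar\Lambda,\mu\in\R^n$, which start at zero, and points $y_j$, which start at $x_j^c$. Step $t$ computes
\begin{equation}\label{eq:step}
\left\{\begin{aligned}
\hat\lambda^t&:=H_t^{-1}\big(K_t\mu-a_iw_t(\Lambda_i-\bar\Lambda)\big),\\
\hat x^t&\in\argmin_u\Big\{f_i(u)-\ip{\hat\lambda^t,A_iu}+\frac{\eta_t}2\norm{A_iu-c_i}^2+\frac{\eta_t}2\norm{u-y_i}_{S_i}^2\Big\},\\
\lambda^t&:=\hat\lambda^t-\eta_t(A_i\hat x^t-c_i),
\end{aligned}\right.
\end{equation}
and then updates
\begin{equation}\label{eq:update}
\Lambda_i\leftarrow\Lambda_i+w_t\lambda^t,\quad
\bar\Lambda\leftarrow\bar\Lambda+a_iw_t\lambda^t,\quad
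\mu\leftarrow K_t\lambda^t-\mu,\quad
y_i\leftarrow y_i+\frac{w_t^2}{\theta_iH_t}(\hat x^t-y_i).
\end{equation}
If $A_i\ne0$ and $S_i=\norm{A_i}^2I-A_i^\top A_i$, the subproblem becomes
\[
\hat x^t=\prox_{f_i/(\eta_t\norm{A_i}^2)}\Big(y_i+\norm{A_i}^{-2}A_i^\top\big(\eta_t^{-1}\hat\lambda^t-A_iy_i+c_i\big)\Big).
\]
Since $A_iy_i$ can be updated recursively, this step needs one product with $A_i$ and one with $A_i^\top$.

The next lemma is the key estimate. It is proved in Section~\ref{pf:key}.

\begin{lemma}\label{le:key}
Let the weights be admissible. For $x\in\dom f$ and $\lambda\in\R^n$ define, with $i=i_t$,
\[
\Gamma_t:=f_i(\hat x^t)-f_i(x_i)-\ip{\lambda,A_i(\hat x^t-x_i)}+a_i\ip{\lambda^t-\lambda,r(x)} .
\]
Then, for every $t$, with skipped steps omitted from the sum,
\begin{equation}\label{eq:key}
\sum_{l\le t}w_l\Gamma_l\le\frac\gamma2b(x)+\frac1{2\gamma}\norm\lambda^2 .
\end{equation}
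\end{lemma}

\subsection{Choosing the parameters}
The best weights come from the shortest path, as we prove in Section~\ref{pf:duality}.

\begin{lemma}\label{le:duality}
The largest total of admissible balanced weights for $\sigma$ is $\ell(\sigma)$.
\end{lemma}
Maximizing the total is a second-order cone program in $w_1,\dots,w_N$. It depends only on $\sigma$ and $a$, and so can be solved in advance. Sections~\ref{sec:two} and~\ref{sec:cyclic} give weights in closed form.

\subsection{The algorithm}
For balanced weights with total $T>0$, the output is
\begin{equation}\label{eq:output}
\bar x_i:=\frac1T\sum_{t:\ i_t=i}w_t\hat x^t\quad(i=1,\dots,m),\qquad \bar\lambda:=\frac1T\sum_{t=1}^Na_{i_t}w_t\lambda^t .
\end{equation}

\begin{algorithm}[ht]
\caption{(\emph{Billiard Alternating Direction Method})}\label{alg:1}
\begin{algorithmic}[1]
\Statex\textbf{Initialization:}
\State Choose $\gamma>0$, an order $\sigma$, admissible balanced weights, and $\theta_1,\dots,\theta_m$ as in \eqref{eq:params}.
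\State Set $\Lambda_j:=0$ and $y_j:=x_j^c$ for all $j$. Set $\bar\Lambda:=0$ and $\mu:=0$.
\Statex\textbf{Iteration: For} $t=1,\dots,N$ with $w_t>0$:
\State Compute $K_t$, $H_t$ and $\eta_t$ by \eqref{eq:params}.
\State Compute $\hat\lambda^t$, $\hat x^t$ and $\lambda^t$ by \eqref{eq:step}.
\State Update the stored vectors by \eqref{eq:update}, and accumulate the sums in \eqref{eq:output}.
\Statex\textbf{End for.} Return $(\bar x,\bar\lambda)$.
\end{algorithmic}
\end{algorithm}

\subsection{Convergence analysis}
The following theorem is proved in Section~\ref{pf:main}.

\begin{theorem}\label{th:main}
Let Assumption~\ref{as:1} hold and let $\sigma$ be any order. Run Algorithm~\ref{alg:1} with any $\gamma>0$ and any admissible balanced weights with total $T>0$. Then $G_T(\bar x,\bar\lambda)\le0$, and the estimates \eqref{eq:bounds} hold. In particular, let $\rho,R>0$ and $R^2\ge b(x^\star)$. With $\gamma=\rho/R$ and the weights of Lemma~\ref{le:duality},
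\begin{equation}\label{eq:main}
f(\bar x)-f^\star+\rho\norm{r(\bar x)}\le\frac{\rho R}{\ell(\sigma)} .
\end{equation}
\end{theorem}

\begin{remark}
Our dual estimate has the domain radius $D$ in its leading term. The dual estimate printed in \cite[Theorem~1]{TC} involves the domains only in terms of higher order, but it cannot hold in that form.

To see this, let $n=2k+1$ and $\lambda_0:=n^{-1/2}$. Let $C_1$ and $C_2$ be the subsets of $\R^n$ given by $\lambda_j=\lambda_{j-1}$ for all odd $j$ and for all even $j$, respectively. Consider the problem of \cite[Section~6]{TC} whose dual function is $d=\operatorname{dist}(\cdot,C_1)+\operatorname{dist}(\cdot,C_2)$. It has $\norm A=\norm{\lambda^\star}=1$, $D_f\le4$, $d^\star=0$ and $u^\star=0$. For $u^c=0$ and $\gamma_1=\sqrt k$, the printed bound is $\mathcal O(k^{-3/2})$. When SAMA starts at zero, each subproblem extends the support of its iterates by at most one coordinate. Hence $\bar\lambda^k_n=0$, and
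\[
d(\bar\lambda^k)^2\ge\frac12\sum_{j=1}^n(\bar\lambda_j^k-\bar\lambda^k_{j-1})^2\ge\frac1{2n^2},
\]
where $\bar\lambda_0^k:=\lambda_0$. This contradicts that bound for large $k$.
\end{remark}

\subsection{Special case: two blocks}\label{sec:two}
Return to the problem of \cite{TC}, with $(f_1,A_1)=(g,A)$, $A\neq0$, and $(f_2,A_2)=(h,B)$. Take
\[
a_1=a_2=\tfrac12,\quad x_1^c=u^c,\quad c_1=Au^c,\quad c_2=c-Au^c,\quad S_1=\norm A^2I-A^\top A,\quad S_2=0 .
\]
The two subproblems then have the same form as those of SAMA. We make $k$ steps in $v$, and $s\ge1$ steps in $u$ between any two consecutive ones.

The weights are determined by $\chi_t:=\frac12(F_1(t)-F_2(t))$, for which $V_t=\chi_t^2$. Each $v$-step has weight $4$ and takes $\chi$ from $1$ to $-1$. During a run of $u$-steps we write $\chi=-\cos\phi$ and increase $\phi$ in equal increments. Between two $v$-steps, $\phi$ goes from $0$ to $\pi$ in $s$ steps. It goes from $\pi/2$ to $\pi$ before the first $v$-step, and from $0$ to $\pi/2$ after the last one, each time in $\lceil s/2\rceil$ steps. The next result is proved in Section~\ref{pf:cor}.

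\begin{corollary}\label{co:two}
This variant uses $k$ subproblems in $v$ and at most $sk+1$ proximal steps on $g$. With $\theta_1=4\sin^2\frac\pi{2s}$, it satisfies \eqref{eq:bounds} with $T=4k$ and any $R\ge2R_s$, where
\[
R_s^2:=\cos^2\!\Big(\frac\pi{2s}\Big)\norm{A(u^\star-u^c)}^2+\sin^2\!\Big(\frac\pi{2s}\Big)\norm A^2\norm{u^\star-u^c}^2 .
\]
In particular, for $s=1$ and $\gamma=\gamma_1/\norm A^2$,
\begin{equation}\label{eq:two}
f(\bar x)-f^\star\le\frac{\gamma_1\norm{u^\star-u^c}^2}{2k},\qquad
\norm{r(\bar x)}\le\frac{\norm A^2\norm{\lambda^\star}}{2\gamma_1k}+\frac{\norm A\norm{u^\star-u^c}}{2k}.
\end{equation}
\end{corollary}

The bounds \eqref{eq:two} improve \eqref{eq:source} for every $k$, at the cost of one extra proximal step in the whole run.

A larger $s$ gives more. Suppose we know bounds $P\ge\norm A\norm{u^\star-u^c}$ and $P_0\ge\norm{A(u^\star-u^c)}$, where $0<P_0\le P$. For $s=\lceil P/P_0\rceil$ we have $R_s^2\le(1+\pi^2/4)P_0^2\le4P_0^2$. Taking $\gamma=\rho/(4P_0)$ gives $\err(\bar x)\le\rho P_0/k$. An error $\varepsilon\le\rho P_0$ is thus reached with
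\[
\lceil\rho P_0/\varepsilon\rceil\ \text{subproblems in }v\qquad\text{and}\qquad\mathcal O(\rho P/\varepsilon)\ \text{proximal steps on }g .
\]
The guarantee \eqref{eq:source} calls for order $\rho P/\varepsilon$ steps of both kinds, and $P/P_0$ can be arbitrarily large.

\subsection{Special case: the cyclic order}\label{sec:cyclic}
Let $a_i=1/m$, let $i_t\equiv t\pmod m$, and put
\[
\tau:=\sqrt{\frac{12}{m^2-1}} .
\]
In this case the iteration can be run without knowing $N$. The proof is in Section~\ref{pf:cor}.

\begin{corollary}\label{co:cyclic}
Run \eqref{eq:params}--\eqref{eq:update} with the weights $w_t=\tau\min\{t,m\}$, which are admissible. For any $N\ge2m-2$, form \eqref{eq:output} with $\bar w_t:=w_t\min\{1,(N+1-t)/m\}$ in place of $w_t$ and with $T=\tau(N-m+1)$. Then \eqref{eq:bounds} holds. In particular, $\gamma=\rho/R$ gives
\[
\err(\bar x)\le\sqrt{\frac{m^2-1}{12}}\;\frac{\rho R}{N-m+1}.
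\]
\end{corollary}

\section{The matching lower bound}\label{sec:lower}
From here on we take $S_i=0$. A \emph{call} to block $i$ specifies $q\in\R^n$ and $\eta>0$. It returns a minimizer of $f_i(u)+\frac\eta2\norm{A_iu-q}^2$ and the value of $f_i$ there. A \emph{$\sigma$-method} is any deterministic procedure that calls the blocks $i_1,\dots,i_N$ in turn and then outputs a point. It knows all the data except the functions $f_i$, and its queries and output may depend on earlier answers in any way. Algorithm~\ref{alg:1} is a $\sigma$-method, with $q=c_i+\hat\lambda^t/\eta_t$.

The \emph{minimax error} of $\sigma$ on a class of problems is the infimum, over all $\sigma$-methods, of the supremum of $\err$ at the output over the class. Our classes consist of problems of all dimensions that satisfy Assumption~\ref{as:1}.

\begin{theorem}\label{th:minimax}
Let $\sigma$ be any order and let $\rho,R,R_1,\dots,R_m>0$.
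\begin{itemize}
\item[\rm(a)] On the class $\mathcal P_a(R)$ of problems with a solution satisfying $\sum_i\norm{A_ix_i^\star-c_i}^2/a_i\le R^2$, the minimax error is exactly
\[
\frac{\rho R}{\ell_a(\sigma)} .
\]
\item[\rm(b)] On the class of problems with a solution satisfying $\norm{A_ix_i^\star-c_i}\le R_i$ for all $i$, it is exactly
\[
\rho\,\inf_{a}\ \frac{(\sum_iR_i^2/a_i)^{1/2}}{\ell_a(\sigma)},
\]
where $a$ ranges over the positive vectors in $\Delta$.
\end{itemize}
Both lower bounds hold already for $n=2N+m$, $A_i=I$, $c_i=0$, and indicator functions $f_i$ of polytopes.
\end{theorem}
The proof is in Section~\ref{pf:minimax}. The hard problems have bounded polyhedral domains, so for $m=2$ they satisfy the assumptions of \cite{TC}. On these problems the ADMM-type subproblem and the proximal step are both projections, so the lower bounds apply to both kinds of step.

For example, let $m=2$ and $a_1=a_2=\frac12$. Then $\Delta$ is a segment of length $2$, and $\ell(\sigma)$ is twice the number of changes of block in $\sigma$. An order with $k$ calls to the second block has $\ell(\sigma)\le4k$. In the notation of Section~\ref{sec:two}, its minimax error under the bound $\norm{A(u^\star-u^c)}\le P_0$ is therefore at least $\rho P_0/(2k)$, however often the first block is called. Corollary~\ref{co:two} approaches this value as $s\to\infty$, using only proximal steps on $g$.

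\section{Comparison of orders}\label{sec:orders}
By Theorem~\ref{th:minimax}, a better order is one of greater length. The following comparison is proved in Section~\ref{pf:orders}.

\begin{theorem}\label{th:orders}
Let $a_i=1/m$ and $N\ge m$, and let $\sigma_{\rm cyc}$ be the cyclic order with $N$ steps.
\begin{itemize}
\item[\rm(a)] Every order $\sigma$ with $N$ steps satisfies $\ell(\sigma)\le\ell(\sigma_{\rm cyc})$. Moreover,
\[
\tau(N-m+1)\le\ell(\sigma_{\rm cyc})\le\tau(N-1).
\]
\item[\rm(b)] Let $m$ be even, and let $\sigma$ consist of $k$ sweeps that alternate between $(1,\dots,m)$ and $(m,\dots,1)$. Then $\ell(\sigma)=2k$.
\item[\rm(c)] A deterministic method that makes $N$ calls and chooses the blocks adaptively has worst-case error on $\mathcal P_a(R)$ at least
\[
\frac{2\sqrt2}{3}\cdot\frac{\rho R}{\tau(N-1)} .
\]
For $m\le3$, the factor $2\sqrt2/3$ can be replaced by $1$.
\end{itemize}
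\end{theorem}

A Jacobi method with $k$ rounds, which calls all blocks in parallel in each round, can be simulated in the order of part (b). For even $m$, its worst-case error is thus at least $\rho R/(2k)$. With the same $mk$ subproblems, Corollary~\ref{co:cyclic} is better by a factor tending to $\sqrt3\,m/\sqrt{m^2-1}$. This comparison counts subproblems and ignores parallel running time.

\section{Discussion}\label{sec:discussion}
The rate of an alternating direction method is set by how evenly its order allows the averaging weight to be spread over the blocks. Lemma~\ref{le:key} turns evenly spread weights into an algorithm, a short path gives a hard problem, and Lemma~\ref{le:duality} shows that the two meet. We now relate these ingredients to earlier work.

\medskip\noindent\textbf{(a) Two-block methods:}
The smoothed gap function and the form of Lemma~\ref{le:bounds} come from \cite{TC,TFC}, which build on Nesterov's excessive gap technique \cite{Nes}. The use of $S_i$ to linearize a subproblem is standard. For $s=1$, the method of Section~\ref{sec:two} is a linearized Peaceman--Rachford iteration with trapezoidal averaging. Ergodic $\mathcal O(1/k)$ rates for relaxed iterations of this type are in \cite{CP,DY}, so we claim no novelty for the order of \eqref{eq:two}. Calling different oracles at different frequencies is the idea of gradient sliding \cite{Lan}. It also appears in inexactly preconditioned \cite{LXY} and multi-timescale \cite{ZJ} primal-dual methods.

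\medskip\noindent\textbf{(b) Multi-block methods:}
The direct extension of ADMM to three blocks may diverge \cite{CHYY}. Convergent variants use back substitution \cite{HTY}, Jacobi updates \cite{DLPY}, or symmetric sweeps \cite{LST}. The closest algorithms to ours are Ryu's three-operator splitting \cite{Ryu} and the graph-based Douglas--Rachford methods of Bredies, Chenchene and Naldi \cite{BCN}. In Corollary~\ref{co:cyclic} we have $K_t=0$ for $t\ge m$. When $S_i=0$, the recursion from then on is, after a change of variables, their complete-graph scheme with relaxation parameter $2$, applied to \eqref{eq:dual}. Our results show that this scheme, suitably started and averaged, is asymptotically minimax optimal. Bassett and Barkley \cite{BB} optimize stationary splitting schemes by semidefinite programming.

\medskip\noindent\textbf{(c) Lower bounds and exact complexity:}
Our hard problems use the resisting oracle of Nemirovski and Yudin \cite{NY}. The division of a run into phases in Theorem~\ref{th:orders}(c) follows Woodworth and Srebro \cite{WS}. Park and Ryu \cite{PR} found the exact complexity of fixed-point iterations. Chen et al.\ \cite{CSYZZ} found the exact minimax KKT residual of linear-span methods built on the two-block linearized ADMM map. Theorem~\ref{th:minimax} concerns a different error measure, treats each subproblem as a separate oracle, and allows any number of blocks. The path used in Theorem~\ref{th:orders}(a) is the periodic billiard orbit of the regular simplex found by B\'edaride and Rao \cite{BR}. For $m=3$ it is Fagnano's orbit. We know of no earlier link between such paths and the complexity of splitting methods.

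We have not determined whether a deterministic adaptive order can improve the asymptotic constant when $m\ge4$. Theorem~\ref{th:orders}(c) limits any such gain to the factor $2\sqrt2/3$.

\section{The proof of technical results}\label{sec:proofs}

\subsection{The proof of Lemma~\ref{le:bounds}: The primal-dual bounds}\label{pf:bounds}
Taking $x=x^\star$ in the definition of $d_T$ gives $d_T(\bar\lambda)\ge-f^\star-\gamma R^2/(2T)$. Put $\omega:=T\norm{r(\bar x)}$. Then $G_T\le0$ implies
\begin{equation}\label{eq:quad}
2T\big(f(\bar x)-f^\star\big)\le\gamma R^2-\gamma\omega^2 .
\end{equation}
The first estimate follows from $2\rho\omega-\gamma\omega^2\le\rho^2/\gamma$. By \eqref{eq:lowerobj} and \eqref{eq:quad}, we have $\gamma\omega^2-2\norm{\lambda^\star}\omega-\gamma R^2\le0$. Hence $\omega\le R+2\norm{\lambda^\star}/\gamma$, which is the second estimate. Finally, $d\le d_T+\gamma D^2/(2T)$. Together with $G_T\le0$, $d^\star=-f^\star$ and \eqref{eq:lowerobj}, this gives
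\[
2T\big(d(\bar\lambda)-d^\star\big)\le\gamma D^2+2\norm{\lambda^\star}\omega-\gamma\omega^2\le\gamma D^2+\norm{\lambda^\star}^2/\gamma .
\]
This is the third estimate.\qed

\subsection{Convergence analysis of Algorithm~\ref{alg:1}}

\subsubsection{The proof of Lemma~\ref{le:key}: The key estimate}\label{pf:key}
Fix $x$ and $\lambda$, and write $z_j:=A_jx_j-c_j$ and $r:=r(x)=\sum_jz_j$. A superscript $t$ on a stored vector denotes its value after step $t$. Define
\begin{align*}
X_j^t&:=\frac{\gamma z_j}{a_j}-\delta_j(t)\lambda+\Lambda_j^t-\bar\Lambda^t,\\
\Phi_t&:=\frac1{2\gamma}\Big(\sum_ja_j\norm{X_j^t}^2+\norm{\kappa_t\lambda-\mu^t}^2\Big),\qquad
\Psi_t:=\frac\gamma2\sum_j\theta_j\norm{y_j^t-x_j}_{S_j}^2 .
\end{align*}
Both $\Phi_t$ and $\Psi_t$ are nonnegative, and $\Phi_0+\Psi_0$ is the right-hand side of \eqref{eq:key}. A skipped step changes neither. It suffices to prove that any other step decreases $\Phi+\Psi$ by at least $w_t\Gamma_t$.

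Fix such a step, and abbreviate
\[
i=i_t,\quad w=w_t,\quad\delta=\delta_i(t-1),\quad Y=\Lambda_i^{t-1}-\bar\Lambda^{t-1},\quad\xi=\lambda^t-\lambda,\quad\hat z=A_i\hat x^t-c_i .
\]
Let $\iota_j$ be $1$ for $j=i$ and $0$ otherwise. Then
\[
\delta_j(t)=\delta_j(t-1)+w(\iota_j-a_i),\qquad X_j^t=X_j^{t-1}+w(\iota_j-a_i)\xi .
\]
We have $\sum_ja_j\delta_j(t-1)=0$ and $\sum_ja_j(\iota_j-a_i)^2=a_i(1-a_i)$. Therefore
\begin{equation}\label{eq:var}
\kappa_{t-1}^2-\kappa_t^2=V_t-V_{t-1}=2a_iw\delta+a_i(1-a_i)w^2 .
\end{equation}
Since $\bar\Lambda=\sum_ja_j\Lambda_j$ at all times, $\sum_ja_jX_j^{t-1}=\gamma r$. Also $a_iX_i^{t-1}=\gamma z_i+a_i\delta\xi+a_i(Y-\delta\lambda^t)$. Expanding the squares and using \eqref{eq:var}, we get
\begin{align}
\sum_ja_j\big(\norm{X_j^t}^2-\norm{X_j^{t-1}}^2\big)
&=2a_iw\ip{X_i^{t-1}-\gamma r,\xi}+a_i(1-a_i)w^2\norm\xi^2\notag\\
&=(\kappa_{t-1}^2-\kappa_t^2)\norm\xi^2+2\ip{\xi,\ \gamma w(z_i-a_ir)+a_iw(Y-\delta\lambda^t)}.\label{eq:first}
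\end{align}
Put $\nu:=\kappa_{t-1}\lambda^t-\mu^{t-1}$. Then $\kappa_{t-1}\lambda-\mu^{t-1}=\nu-\kappa_{t-1}\xi$, and the update of $\mu$ gives $\kappa_t\lambda-\mu^t=-\nu-\kappa_t\xi$. Thus
\begin{equation}\label{eq:second}
\norm{\kappa_t\lambda-\mu^t}^2-\norm{\kappa_{t-1}\lambda-\mu^{t-1}}^2=(\kappa_t^2-\kappa_{t-1}^2)\norm\xi^2+2K_t\ip{\xi,\nu}.
\end{equation}
The terms in $\norm\xi^2$ cancel when we add \eqref{eq:first} and \eqref{eq:second}. By \eqref{eq:var}, $K_t\kappa_{t-1}-a_iw\delta=H_t$. Hence \eqref{eq:step} gives
\[
a_iw(Y-\delta\lambda^t)+K_t\nu=H_t(\lambda^t-\hat\lambda^t)=-\gamma w\hat z ,
\]
and we obtain the identity
\begin{equation}\label{eq:Phi}
\Phi_{t-1}-\Phi_t=w\ip{\lambda^t-\lambda,\ \hat z-z_i+a_ir}.
\end{equation}

Next, let $y=y_i^{t-1}$ and $\omega:=w^2/(\theta_iH_t)=w\eta_t/(\gamma\theta_i)$. By \eqref{eq:params}, $0<\omega\le2$. We have
\[
\norm{y_i^t-x_i}_{S_i}^2-\norm{y-x_i}_{S_i}^2=2\omega\ip{S_i(\hat x^t-y),\hat x^t-x_i}-\omega(2-\omega)\norm{\hat x^t-y}_{S_i}^2 ,
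\]
and therefore
\begin{equation}\label{eq:Psi}
\Psi_{t-1}-\Psi_t\ge-w\eta_t\ip{S_i(\hat x^t-y),\hat x^t-x_i}.
\end{equation}
The optimality condition of the subproblem is $A_i^\top\lambda^t-\eta_tS_i(\hat x^t-y)\in\partial f_i(\hat x^t)$. It implies
\[
f_i(\hat x^t)-f_i(x_i)\le\ip{\lambda^t,\hat z-z_i}-\eta_t\ip{S_i(\hat x^t-y),\hat x^t-x_i}.
\]
Adding \eqref{eq:Phi} and \eqref{eq:Psi} and using this inequality shows that $\Phi+\Psi$ decreases by at least $w\Gamma_t$.\qed

\subsubsection{The proof of Lemma~\ref{le:duality}: Weights and paths}\label{pf:duality}
For any vectors $p^t$ and $F(t)$ with $F(0)=0$, summation by parts gives
\begin{equation}\label{eq:parts}
\ip{p^N,F(N)}=\sum_{t=1}^N\ip{p^t,F(t)-F(t-1)}+\sum_{t=1}^{N-1}\ip{p^{t+1}-p^t,F(t)} .
\end{equation}
Let $(p^t)$ be a shortest $\sigma$-path, and take admissible balanced weights with total $T$. The left-hand side is $T$, and the first sum vanishes. Since $p^{t+1}-p^t$ is orthogonal to $\one$, the Cauchy--Schwarz inequality gives
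\begin{equation}\label{eq:CS}
\ip{p^{t+1}-p^t,F(t)}=\ip{p^{t+1}-p^t,\delta(t)}\le|p^{t+1}-p^t|_a\sqrt{V_t}.
\end{equation}
Thus $T\le\ell(\sigma)$.

For the converse, relax the constraints in \eqref{eq:length} to $\ip{\one,p^t}=1$ and $p^t_{i_t}\le0$. This does not change the minimum. Indeed, if $\ip{\one,p}=1$, the $|\cdot|_a$-projection of $p$ onto $\Delta$ has entries $\max\{p_i-\nu a_i,0\}$. Here $\nu\ge0$, because $\sum_i\max\{p_i,0\}\ge1$. The projection therefore sends nonpositive entries to zero. It is also nonexpansive, so it turns a relaxed path into a $\sigma$-path that is no longer.

Hence $(p^t)$ minimizes a finite convex function over the relaxed polyhedron. By the Karush--Kuhn--Tucker conditions, there are subgradients $\pi^t$ of $|\cdot|_a$ at $p^{t+1}-p^t$ for $1\le t<N$, and numbers $w_t\ge0$ and $\nu_t\in\R$, such that
\[
\pi^t=\pi^{t-1}+w_t\mathbf e_{i_t}-\nu_t\one\qquad(t=1,\dots,N).
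\]
Here $\pi^0=\pi^N:=0$, and $\mathbf e_i$ is the $i$th coordinate vector. For these weights, $F(t)-\pi^t$ is a multiple of $\one$. So $F(N)=T\one$ for some $T$. Subgradients of $|\cdot|_a$ have dual norm at most one, so $V_t\le\sum_ia_i(\pi_i^t)^2\le1$. Finally, \eqref{eq:parts} gives $T=\sum_t\ip{p^{t+1}-p^t,\pi^t}=\ell(\sigma)$.\qed

\subsubsection{The proof of Theorem~\ref{th:main}: Convergence of Algorithm~\ref{alg:1}}\label{pf:main}
Every block has total weight $T$, and $\sum_ta_{i_t}w_t=T$. By Jensen's inequality,
\[
\frac1T\sum_{t=1}^Nw_t\Gamma_t\ge f(\bar x)-f(x)-\ip{\lambda,r(\bar x)-r(x)}+\ip{\bar\lambda-\lambda,r(x)}=\Lc(\bar x,\lambda)-\Lc(x,\bar\lambda).
\]
Lemma~\ref{le:key} therefore gives
\[
\Big(\Lc(\bar x,\lambda)-\frac{\norm\lambda^2}{2\gamma T}\Big)+\Big(-\Lc(x,\bar\lambda)-\frac{\gamma}{2T}b(x)\Big)\le0
\]
for all $\lambda$ and all $x\in\dom f$. The supremum of the left-hand side is $G_T(\bar x,\bar\lambda)$. Lemmas~\ref{le:bounds} and~\ref{le:duality} now give \eqref{eq:bounds} and \eqref{eq:main}.\qed

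\subsubsection{The proof of Corollaries~\ref{co:two} and~\ref{co:cyclic}: Special cases}\label{pf:cor}
\emph{Two blocks.} Since $|\chi_t|\le1$ and $\chi_N=0$, the weights are admissible and balanced with total $F_2(N)=4k$. There are $s(k-1)+2\lceil s/2\rceil\le sk+1$ steps in $u$. A $u$-step from $\phi$ to $\phi'$ has $w_t=2(\cos\phi-\cos\phi')$, $K_t=\sin\phi+\sin\phi'$, and $\phi'-\phi\le\pi/s$. Hence
\[
\frac{w_t^2}{2H_t}=\frac{4(\cos\phi-\cos\phi')^2}{(\cos\phi-\cos\phi')^2+(\sin\phi+\sin\phi')^2}=4\sin^2\frac{\phi'-\phi}2\le\theta_1 .
\]
Since $Bv^\star-c_2=-A(u^\star-u^c)$, we have
\[
b(x^\star)=4\norm{A(u^\star-u^c)}^2+\theta_1\norm{u^\star-u^c}_{S_1}^2=4R_s^2 .
\]
Theorem~\ref{th:main} now applies. For $s=1$, the first two lines of \eqref{eq:bounds}, with $\rho=0$, are \eqref{eq:two}.

\emph{The cyclic order.} Here $F_i(t)=\tau\max\{0,\ t-((t-i)\bmod m)\}$. The numbers $\tau(t-j)$, $j=0,\dots,m-1$, have variance $\tau^2(m^2-1)/12=1$. A $1$-Lipschitz map does not increase the variance, so the weights are admissible.

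Average \eqref{eq:key} over $t=N-m+1,\dots,N$. The result is the same inequality with left-hand side $\sum_{l\le N}\bar w_l\Gamma_l$. For these $t$ we have $t\ge m-1$, so the maximum in the formula for $F_i(t)$ can be dropped. The total of $\bar w$ on block $i$ is therefore
\[
\frac1m\sum_{t=N-m+1}^NF_i(t)=\tau\Big(N-\frac{m-1}2-\frac{m-1}2\Big)=\tau(N-m+1).
\]
This does not depend on $i$, and the argument of Section~\ref{pf:main} applies to $\bar w$.\qed

\subsection{The proof of Theorem~\ref{th:minimax}: The exact minimax error}\label{pf:minimax}
Both upper bounds follow from \eqref{eq:main}. For the lower bounds we turn a path into a problem.

Take $M\ge2$, points $p^1,\dots,p^M\in\Delta$, and numbers $\alpha_1,\dots,\alpha_{M-1}>0$ with sum $1$. Take also $\varepsilon>0$, nonzero numbers $\zeta_1,\dots,\zeta_m$ with sum $0$, and orthonormal vectors $e_1,\dots,e_M\in\R^n$. For $1\le k\le M$ define
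\[
v_i^k:=\varepsilon\sum_{j<k}\frac{p_i^{j+1}-p_i^j}{\sqrt{\alpha_j}}\,e_j,\qquad C_i^k:=\conv\{v_i^j\mid j\le k,\ p_i^j=0\},
\]
and put
\[
x_i^\star:=v_i^M+\zeta_ie_M,\qquad C_i:=\conv\big(C_i^M\cup\{x_i^\star\}\big).
\]
Let $f_i$ be the indicator function of $C_i$, and let $A_i=I$ and $c_i=0$. A call to block $i$ returns the projection of $q$ onto $C_i$. Since $\sum_ix_i^\star=0$, the point $x^\star$ is a solution and $f^\star=0$. Moreover,
\begin{equation}\label{eq:energy}
\norm{x_i^\star}^2=\varepsilon^2E_i+\zeta_i^2,\qquad E_i=E_i(p,\alpha):=\sum_{j<M}\frac{(p_i^{j+1}-p_i^j)^2}{\alpha_j}.
\end{equation}

\begin{lemma}\label{le:hard}
{\rm(i)} If $p_i^k=0$ and $q$ is orthogonal to $e_k,\dots,e_M$, then $q$ has the same projection onto $C_i$ as onto $C_i^k$.

{\rm(ii)} If every $x_i$ is orthogonal to $e_M$, then $\err(x)\ge\rho\varepsilon$.
\end{lemma}
\begin{proof}
(i) Let $\Pi$ be the orthogonal projector onto $\{e_k,\dots,e_M\}^\perp$. Then $\Pi v_i^j=v_i^{\min\{j,k\}}$ and $\Pi x_i^\star=v_i^k$. Since $p_i^k=0$, it follows that $\Pi C_i=C_i^k\subseteq C_i$. Also $\Pi q=q$, so $\norm{\Pi u-q}\le\norm{u-q}$ for every $u\in C_i$. The nearest point of $C_i$ is unique, and therefore lies in $C_i^k$.

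(ii) If $x_i\notin C_i$ for some $i$, the error is infinite. Otherwise $x_i\in C_i^M$ for all $i$, because $\zeta_i\ne0$. The unit vector $\bar e:=\sum_{j<M}\sqrt{\alpha_j}\,e_j$ satisfies $\ip{\bar e,v_i^k}=\varepsilon(p_i^k-p_i^1)$. Thus $\ip{\bar e,\cdot}$ equals $-\varepsilon p_i^1$ on $C_i^M$. Summing over $i$ gives $\ip{\bar e,r(x)}=-\varepsilon$, so $\norm{r(x)}\ge\varepsilon$.
\end{proof}

\noindent\emph{The resisting oracle.} Let $M\le N$ and $n=2N+m$. Suppose that the calls of a deterministic method are divided into consecutive phases $1,\dots,M$, and that $p_i^k=0$ for every block $i$ called in phase $k$. We answer such a call with the projection onto $C_i^k$. This requires only $e_1,\dots,e_{k-1}$ and $p_i^1,\dots,p_i^k$.

When phase $k$ ends, we choose a unit vector $e_k$ orthogonal to $e_1,\dots,e_{k-1}$ and to all queries made so far. We choose $e_M$ orthogonal also to the $m$ blocks of the output. The dimension is large enough for these choices. By Lemma~\ref{le:hard}(i), all the answers are correct for the resulting problem. By Lemma~\ref{le:hard}(ii), the error of the method on that problem is at least $\rho\varepsilon$.

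\medskip\noindent\emph{Part} (a). Let $M=N$, let each call be a phase, and let $(p^t)$ be a $\sigma$-path. We have
\begin{equation}\label{eq:infE}
\inf_{p,\alpha}\sum_i\frac{E_i(p,\alpha)}{a_i}=\inf_{p,\alpha}\sum_{j<N}\frac{|p^{j+1}-p^j|_a^2}{\alpha_j}=\ell_a(\sigma)^2 .
\end{equation}
Here ``$\ge$'' is the Cauchy--Schwarz inequality. For ``$\le$'', take a shortest path and let $\alpha_j$ tend to $|p^{j+1}-p^j|_a/\ell_a(\sigma)$. By \eqref{eq:energy} and \eqref{eq:infE}, for any $\varepsilon<R/\ell_a(\sigma)$ we can choose $p$, $\alpha$ and a small $\zeta$ so that the problem lies in $\mathcal P_a(R)$. This proves (a).

\medskip\noindent\emph{Part} (b). Let $\varepsilon^*$ be the infimum in (b), and let $0<\varepsilon<\varepsilon^*$. It suffices to find $(p,\alpha)$ with $\varepsilon^2E_i(p,\alpha)<R_i^2$ for all $i$.

Suppose there is none. Each $E_i$ is jointly convex in $(p,\alpha)$, so the set of vectors that dominate some $E(p,\alpha)$ is convex. It is disjoint from the open convex set $\{v\mid v_i<R_i^2/\varepsilon^2\text{ for all }i\}$. Separating the two sets gives $\beta\ge0$, $\beta\ne0$, with
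\[
\inf_{p,\alpha}\sum_i\beta_iE_i\ge\frac{\sum_i\beta_iR_i^2}{\varepsilon^2}>\frac{\sum_i\beta_iR_i^2}{(\varepsilon^*)^2}.
\]
Since $E_i\ge0$, the strict inequality between the outer terms persists when all $\beta_i$ are slightly increased. After rescaling, we may thus assume that $\beta_i=1/a_i$ for a positive $a\in\Delta$. Then \eqref{eq:infE} gives $(\sum_iR_i^2/a_i)^{1/2}/\ell_a(\sigma)<\varepsilon^*$, a contradiction.\qed

\subsection{The proof of Theorem~\ref{th:orders}: Comparison of orders}\label{pf:orders}
\emph{Part} (a). Block indices are taken modulo $m$. Choose admissible balanced weights for $\sigma$ with total $\ell(\sigma)$, and let $o_1(t)\le\dots\le o_m(t)$ be the sorted entries of $F(t)$. A step changes at most one entry. So at least $j$ of the $j+1$ smallest entries of $F(t-1)$ remain, and
\[
o_j(t)\le o_{j+1}(t-1)\qquad(1\le j<m).
\]
Define $\tilde F_{t+j}(t):=o_j(t)$ for $j=1,\dots,m$. Then $\tilde F(t)$ is a permutation of $F(t)$, so its variance is at most $1$. The last display says that $\tilde F_i(t)\le\tilde F_i(t-1)$ whenever $i\not\equiv t$.

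Apply \eqref{eq:parts} to $\tilde F$ and to a shortest $\sigma_{\rm cyc}$-path. The left-hand side is $\ell(\sigma)$. The first sum is nonpositive, since $p^t\ge0$ and $p^t_t=0$. The second sum is at most $\ell(\sigma_{\rm cyc})$, as in \eqref{eq:CS}. Hence $\ell(\sigma)\le\ell(\sigma_{\rm cyc})$.

For the upper bound on $\ell(\sigma_{\rm cyc})$, take
\[
p^t_{t+j}:=\frac{6j(m-j)}{m(m^2-1)}\qquad(j=0,\dots,m-1).
\]
This is a $\sigma_{\rm cyc}$-path, because $\sum_jj(m-j)=m(m^2-1)/6$. The entries of $p^{t+1}-p^t$ are $6(2j-m-1)/(m(m^2-1))$ for $j=1,\dots,m$. Since $\sum_{j=1}^m(2j-m-1)^2=m(m^2-1)/3$, each segment has length $\tau$.

For the lower bound, let $T=\tau(N-m+1)$, and replace the cumulative weights $F_i(t)$ of Corollary~\ref{co:cyclic} by $\min\{F_i(t),T\}$. This does not increase the variance, and $F_i(N)\ge T$ for all $i$. The new weights are admissible and balanced with total $T$, so Lemma~\ref{le:duality} gives $\ell(\sigma_{\rm cyc})\ge T$.

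\medskip\noindent\emph{Part} (b). Take $w_t=2$. After a fraction $\vartheta$ of a sweep, $V_t=4\vartheta(1-\vartheta)\le1$. Hence $\ell(\sigma)\ge2k$. Conversely, split the blocks into the first half and the second half, and let $p^t$ be uniform on the half that does not contain $i_t$. This path moves once in each sweep, and each move has length $2$.

\medskip\noindent\emph{Part} (c). Let $\nu\ge1$ be the integer nearest to $m/3$. Put $M:=\lceil N/(m-\nu)\rceil$ and $\alpha_j:=1/(M-1)$, and note that $2\le M\le N$. End a phase just before a call that would bring the number of distinct blocks called in it to $m-\nu+1$. Every phase but the last has at least $m-\nu$ calls, so there are at most $M$ phases.

When phase $k$ ends, let $p^k$ be uniform on $\nu$ blocks that were not called in it. If there are fewer than $M$ phases, add empty ones. When block $i$ is called in phase $k$, the numbers $p_i^1,\dots,p_i^{k-1}$ are already fixed, and we know that $p_i^k=0$. The resisting oracle of Section~\ref{pf:minimax} can therefore be run, and it forces an error of at least $\rho\varepsilon$.

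We have $|p^{k+1}-p^k|_a^2\le2m/\nu$ and $M-1\le(N-1)/(m-\nu)$. Consequently
\[
\sum_i\frac{E_i}{a_i}\le\frac{2m(N-1)^2}{\nu(m-\nu)^2}.
\]
By \eqref{eq:energy}, for small $\zeta$ the problem lies in $\mathcal P_a(R)$ whenever
\[
\varepsilon^2<\frac{\nu(m-\nu)^2}{2m}\cdot\frac{R^2}{(N-1)^2}.
\]
The difference $27\nu(m-\nu)^2-4m(m^2-1)$ equals $12\nu$ if $m=3\nu$, and $3\nu$ if $m=3\nu\pm1$. Hence
\[
\frac{\nu(m-\nu)^2}{2m}\ge\frac89\cdot\frac{m^2-1}{12}=\frac{8}{9\tau^2},
\]
which proves the general bound. For $m=2$ and $m=3$ we have $\nu=1$, and $\nu(m-\nu)^2/(2m)$ equals $1/\tau^2$.\qed

\end{document}
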